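\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathop{\bf E{}}\nolimits}
\newcommand{\Prob}{\mathop{\bf Prob}\nolimits}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Lg}{\log_{1/\gamma}}
\newcommand{\Reg}{R^{\mathrm{dyn}}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\T}{\mathcal{T}}
\setlist[enumerate]{label=(\roman*)}

\begin{document}
\title{Reasoning with Optimal Regret:\\ One Backward Step per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backwards Adaptive Reward Shaping (BARS) turns sparse outcome rewards into step-level signals by sampling rewarded states from a prior and solving a backward Bellman recursion after each sample.
Its guarantee is $O(\log T)$ dynamic regret, under a reward gap and with a growing number of backward steps per round.
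We show that one warm-started step per round gives $O(\log\log T)$ regret, with no gap, smoothness or metric entropy assumption.
When $T$ is known, a constant average number of steps gives constant regret.
We also prove a matching lower bound: with discount $\gamma$, rewards in $[0,1]$ and $m$ steps per round, the minimax regret is
\[
(1+o(1))\,\frac{\ln\ln T}{m(1-\gamma)\ln(1/\gamma)} .
\]
The lower bound covers all randomized learners that access the dynamics through backward steps, even with exact arithmetic and any prescribed amount of preprocessing.
If the samples arrive in adversarial order, the same formula holds with $\ln T$ in place of $\ln\ln T$.
\end{abstract}

\section{Introduction}
A reasoning model trained on outcome rewards learns only whether its final answer was right.
To credit the intermediate steps of a chain of thought, this signal must travel from the answer back to the query.
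When reasoning is modeled as a Markov decision process (MDP), each Bellman backup moves the signal back by one step.
If new correct answers keep arriving, the backups lag behind them and the policy loses reward in the meantime.
We determine the size of this loss.

\paragraph{Backwards Adaptive Reward Shaping.}
Chitra~\cite{chitra} introduced BARS as a model of this process.
In round $t$, the algorithm samples a state from a prior, adds it to the reward support, rescales the rewards, and runs a backward solver to accuracy $1/t$.
The main result~\cite[Claim 5.1]{chitra} assumes regular dynamics and a reward gap $\Delta$.
It states a dynamic regret of $O(\log T)$, at a cost of $O(\gamma_2^2t^2)$ steps in round $t$, where $\gamma_2$ is Talagrand's functional of the reward support.
The gap-dependent analysis in~\cite[\S4]{chitra} lowers this cost to $O((\Rm/\Delta)\log t)$.

\paragraph{Regret versus Computation.}
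The learner sees each reward before choosing its policy, so regret is meaningful only together with a limit on computation.
The classical contraction estimate~\cite{puterman} gives regret $O(\sum_t\gamma^{m_t})$ when round $t$ has $m_t$ steps.
This is linear in $T$ for bounded $m_t$, and making it polylogarithmic takes $\Omega(T\log T)$ steps in total.

\paragraph{MDPs with Changing Rewards.}
Running a few steps of value iteration per round on a changing MDP was proposed by Li, Zhong, Qu and Li~\cite{ovi}.
Their analysis, like other work on dynamic regret under various feedback protocols~\cite{lili,ortner,zhao,musavi}, depends on how much the model or the comparator varies over time.
In BARS, every sample can change the reward by $\Rm$ in the supremum norm, so the total variation of the rewards can be linear in $T$.

\paragraph{Oracle Lower Bounds.}
Goyal and Grand-Cl\'ement~\cite{goyal} and Lee and Ryu~\cite{leeryu} proved lower bounds for solving one fixed MDP by methods whose iterates obey a span condition.
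An online learner has a further option: it can spend idle rounds on arbitrary queries that reconstruct the dynamics.
Ruling this out is related to adaptive sparse recovery, where Price and Woodruff~\cite{pw} showed that Gaussian noise of bounded $\ell_2$ norm hides a large coordinate.
For a transition kernel, the noise has to be nonnegative and small in $\ell_1$.

\paragraph{This Paper.}
We run BARS with a warm start and a fixed step budget.
Theorem~\ref{thm:upper} gives the following bounds, shown for fixed $\gamma$ and $\Rm$.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Steps in round $t$ & Dynamic regret & Gap needed\\
\midrule
BARS~\cite{chitra} & $O(\gamma_2^2t^2)$ or $O(\Delta^{-1}\log t)$ & $O(\log T)$ & yes\\
Contraction~\cite{puterman} & $O(\log t)$ & $O(1)$ & no\\
This paper & $1$ & $O(\log\log T)$ & no\\
This paper & $O(\log\log t)$ & $O(1)$ & no\\
This paper, $T$ known & $O(1)$ on average & $O(1)$ & no\\
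\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm:lower} shows that the third row is optimal, including its leading constant.
It also shows that bounded regret requires a per-round cap of $\Omega(\log\log T)$ steps.

The upper bound separates rewards by their distance from the query.
Nearby rewards are propagated after a short delay $K$.
Since the optimal value increases and is bounded, this delay costs $O(K)$ over the whole run.
Distant rewards are discounted by $\gamma^K$, and by symmetry the latest samples supply only an $O(1/t)$ share of them.
Balancing $K$ against $\gamma^K\log T$ gives $\log\log T$.

Several tools are borrowed.
Increasing iterates are a standard way to certify a greedy policy~\cite{puterman,sidford}.
The symmetry argument is backwards analysis~\cite{seidel}, which Bahmani, Chowdhury and Goel~\cite{bahmani} used for PageRank under random arrivals.
Our lower bound follows the outline of~\cite{pw} for a single state, with stable noise as in sketching~\cite{indyk} replacing Gaussian noise.
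It then chains states together in the manner of pointer chasing~\cite{nw}, using a contiguity argument in the sense of Le Cam.

We work in the discrete-time MDP in which~\cite{chitra} defines dynamic regret, and do not estimate its distance from a diffusion limit.
Our hitting times are measured at the query, which is where regret is measured.
Theorem~\ref{thm:upper} also gives a schedule that retains accuracy $1/t$ at every state.

\paragraph{Notation.}
\begin{itemize}
\item $H=1/(1-\gamma)$ is the effective horizon. Note that $\Lg y\le H\ln y$ for $y\ge1$.
\item $y^+=\max\{y,0\}$ and $[N]=\{1,\dots,N\}$. The $z$th coordinate vector is $e_z$.
\item Inequalities between functions are pointwise. All functions and strategies are measurable.
\end{itemize}

\section{Markov Decision Processes with Sampled Rewards}
Let $(S,A,P,\gamma)$ be an MDP with discount $\gamma\in(0,1)$ and initial state $s_0$, the \emph{query}.
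The state space is any measurable space.
We take $A$ finite, as it is after discretization, and its size never enters our bounds.
A \emph{backward step} is one evaluation of the table
\[
(PV)(s,a)=\int V(s')\,P(ds'\mid s,a),\qquad (s,a)\in S\times A,
\]
for a bounded function $V$.
For a reward $u:S\times A\to[0,1]$, let $\T_u[V]=\max_a(u+\gamma PV)$, and let $\T^\pi_u[V]$ be the same expression evaluated at $a=\pi(s)$.
These operators are monotone $\gamma$-contractions.
Their fixed points are the value functions $V^*_u$ and $V^\pi_u$, which take values in $[0,H]$.

\subsection{Reward Structure and Dynamic Regret}
A sample $x$ contributes a reward profile $\phi(x,\cdot):S\times A\to[0,1]$.
After samples $x_1,\dots,x_t$, the reward is
\begin{equation}\label{eq:reward}
r_t=\lambda_tu_t,\qquad u_t=\max_{i\le t}\phi(x_i,\cdot),\qquad 0<\lambda_t\le\Rm .
\end{equation}
We set $u_t=0$ for $t\le0$.
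The scales $\lambda_t$ are arbitrary and may depend on the samples, so the clipping rule of BARS is allowed.

The growing support in~\cite[\S5]{chitra} is a case of \emph{point rewards}: each sample is a state--action pair, and $\phi(x,\cdot)=\tilde r(x)\mathbf 1_{\{x\}}$ for a base reward $\tilde r$ with values in $[0,1]$.
Model~\eqref{eq:reward} also covers rewards spread over a neighborhood of each sample, and a fixed base reward that is only rescaled.
We call the samples \emph{exchangeable} if their joint law is invariant under permutations.
Independent draws from any prior have this property.

In round $t$, the learner sees $x_t$ and outputs a policy $\pi_t$.
Let $J_t(\pi)$ be the discounted return of $\pi$ from $s_0$ under $r_t$, and let $v_t=V^*_{u_t}(s_0)$.
The optimal return is $J_t^*=\lambda_tv_t$.
As in~\cite{chitra}, the \emph{dynamic regret} is
\[
\Reg_T=\sum_{t=1}^T\bigl(J_t^*-J_t(\pi_t)\bigr).
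\]

\subsection{Warm-Started Backward Iteration}
Given step counts $m_t\ge1$, define
\begin{equation}\label{eq:iteration}
W_0=0,\qquad W_{t,l}=(\T_{u_t})^l[W_{t-1}],\qquad W_t=W_{t,m_t}.
\end{equation}
Let $\pi_t$ be the stationary policy that attains the maximum in the last step of round $t$.

\begin{claim}[Certified Iterates]\label{claim:certificate}
The following hold for every sequence of samples.
\begin{enumerate}
\item $0\le W_t\le V^{\pi_t}_{u_t}$. Hence $J_t^*-J_t(\pi_t)\le\Rm\,(v_t-W_t(s_0))$.
\item Suppose that each round before $t$ has at least $m$ steps. For every $l\ge1$ and every stationary policy $\pi$, with trajectory $(s_k,a_k)_{k\ge0}$,
\[
W_{t,l}(s_0)\ge\sum_{k\ge0}\gamma^k\E^\pi\bigl[u_{t-d(k)}(s_k,a_k)\bigr],
\qquad d(k)=\Bigl\lceil\frac{(k-l+1)^+}{m}\Bigr\rceil .
\]
The expectation is over the trajectory only.
\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{app:certificate}.
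Part (ii) says that the iterate sees rewards at distance $k$ as they were at most $d(k)$ rounds ago.

\section{Exchangeability and Stable Noise}
We use one probabilistic tool for the upper bound and one for the lower bound.

\paragraph{The Contribution of Recent Samples.}
Let $\pi_n^*$ be the greedy policy for $V^*_{u_n}$, with ties broken by a fixed order on $A$.
Let $\rho_{n,k}$ be the law of $(s_k,a_k)$ under this policy.
For $k\ge0$ and $1\le b\le j$, define
\[
D_{n,k,j}=\int(u_n-u_{n-j})\,d\rho_{n,k}\in[0,1],
\qquad
Z_{k,j,b}=\sum_{\substack{1\le n\le T\\ n\equiv b\ (\mathrm{mod}\ j)}}D_{n,k,j}.
\]
Thus $D_{n,k,j}$ is the reward at distance $k$ that the optimal policy owes to the last $j$ samples.

\begin{claim}[Recent Samples]\label{claim:recent}
For exchangeable samples, $\E D_{n,k,j}\le j/n$ and $\E 2^{Z_{k,j,b}}\le2T$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:recent}.

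\paragraph{L\'evy Noise.}
Let $Y$ be the inverse square of a standard normal variable.
This is the positive stable law of index $1/2$~\cite{feller}.
It has a continuous density on $\reals$ and satisfies $|\E e^{\mathrm i\theta Y}|=e^{-|\theta|^{1/2}}$.
For independent copies $Y_z$ and weights $w_z\ge0$, the sum $\sum_zw_zY_z$ has the law of $(\sum_z\sqrt{w_z})^2Y$.

\emph{L\'evy noise of scale $c$} on $[N]$ is the random vector $\nu=(c^2Y_z/N^2)_{z\in[N]}$.
Its total mass has the law of $c^2Y$ for every $N$.
Let $h$ be its density.
For an affine subspace $F\subseteq\reals^N$, set
\[
\Lambda(z,F)=\frac{\int_Fh(\cdot-e_z)}{\frac1N\sum_{z'\in[N]}\int_Fh(\cdot-e_{z'})}.
\]
The integrals use Lebesgue measure on $F$, and $\Lambda=0$ if the denominator is zero or infinite.

\begin{claim}[Masking]\label{claim:mask}
Let $\mu=e_z+\nu$, where $z$ is uniform on $[N]$ and independent of $\nu$.
A deterministic strategy adaptively chooses $V_1,\dots,V_q\in\reals^N$ and observes each $\langle V_i,\mu\rangle$ exactly.
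Let $F$ be the affine subspace defined by the observed equations.
\begin{enumerate}
\item The law of the answers given $z=z_0$ has density $\Lambda(z_0,F)$ with respect to their unconditional law.
\item For each $\epsilon>0$ there is $C=C(q,c,\epsilon)$ such that $\Prob(\Lambda(z,F)>C)\le\epsilon$ for every $N$ and every strategy.
\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{app:mask}.
So a fixed number of measurements typically raises the probability of the true coordinate by only a bounded factor, even when that coordinate holds nearly all the mass.

\section{Formal Results}

\subsection{Backward Hitting Time}
The hitting time at the query in round $t$ is $\tau_t(\epsilon)=\min\{l\ge1:J_t^*-\lambda_tW_{t,l}(s_0)\le\epsilon\}$.

\begin{claim}[Hitting Time with a Warm Start]\label{claim:hitting}
For exchangeable samples and $l\ge1$,
\[
\E\bigl[v_t-W_{t,l}(s_0)\bigr]\le\frac{H^2\gamma^l}{t}.
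\]
Hence, with probability at least $1-\beta$, we have
$\tau_t(\epsilon)\le\max\bigl\{1,\bigl\lceil\Lg\frac{\Rm H^2}{\beta\epsilon t}\bigr\rceil\bigr\}$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:hitting}.
The factor $1/t$ offsets the shrinking tolerance $\epsilon_t=1/t$ of BARS.

\subsection{Regret Decomposition}
Summing Claim~\ref{claim:hitting} over rounds already gives $O(\log T)$ expected regret with one step per round.
To do better, we compare each iterate with the optimal policy of an earlier round.

\begin{claim}[Delayed Comparison]\label{claim:delay}
Suppose that $m_t\ge m$ for all $t$. For every integer $K\ge0$ and every sequence of samples,
\[
\Reg_T\le\Rm H\left(K+\frac{\gamma^{(K+1)m}}{1-\gamma^m}\,\overline Z\right),
\]
where $\overline Z$ is a convex combination of the variables $Z_{k,j,b}$ whose weights depend only on $K,m,\gamma$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:delay}.
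The delay $K$ appears only in the analysis.

\subsection{A Lower Bound on Hitting Times}
We next construct dynamics in which preprocessing cannot speed up the propagation of a new reward.
Fix $k\ge2$, and choose $c>0$ such that $\Prob(c^2Y\le k^{-2})\ge1/2$.
A \emph{maze} has layers $L_0,\dots,L_k$ with $|L_i|=k^{k-i}N$.
States in $L_0$ are \emph{entrances}, and states in $L_k$ are \emph{exits}.

Each $s\in L_{i-1}$ receives a uniform pointer $f(s)\in L_i$ and L\'evy noise $\nu_s$ of scale $c$ on $L_i$, all independently.
Its \emph{row} is $\mu_s=e_{f(s)}+\nu_s$.
The state is \emph{live} if $\|\nu_s\|_1\le k^{-2}$.
A live state moves according to $\mu_s/\|\mu_s\|_1$, and any other state moves to an absorbing sink.

\begin{claim}[No Shortcuts]\label{claim:maze}
Let $x$ be a uniform exit, independent of the maze.
\begin{enumerate}
\item With probability at least $1-ke^{-k/2}$, there is an entrance from which the chain reaches $x$ with probability at least $1-1/k$.
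\item From an entrance $y$ with $f^k(y)\ne x$, the chain reaches $x$ with probability at most $1/k$.
\item For all $q\ge0$ and $\epsilon>0$, the following holds when $N\ge N_0(k,c,q,\epsilon)$.
Suppose a randomized strategy takes at most $q$ backward steps, is told $x$, takes at most $k-1$ further steps, and names an entrance $\hat y$.
Then $\Prob(f^k(\hat y)=x)\le\epsilon$.
\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{app:maze}.
The count $k-1$ is sharp, since $k$ steps compute the probability of reaching $x$ from every entrance.

\section{Warm-Started BARS}

\subsection{The Algorithm and Its Guarantees}
The algorithm is iteration~\eqref{eq:iteration}.
It stores the unscaled value function, so a change in $\lambda_t$ requires no further work.
\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Warm-Started BARS.} Set $u=0$ and $W=0$. For $t=1,2,\dots$:
\begin{enumerate}[label=\arabic*.,nosep]
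\item Receive $x_t$, set $u\leftarrow\max\{u,\phi(x_t,\cdot)\}$, and choose any $\lambda_t\in(0,\Rm]$.
\item Repeat $m_t$ times: $Q\leftarrow u+\gamma PW$, then $W\leftarrow\max_aQ(\cdot,a)$.
\item Output the policy $\pi_t\in\arg\max_aQ(\cdot,a)$ and the value estimate $\lambda_tW$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
Consider any MDP with rewards~\eqref{eq:reward}, and let $\beta\in(0,1)$. In parts (i)--(iii), assume that the samples are exchangeable.
\begin{enumerate}
\item \emph{Constant hitting time.} For each $t$, with probability at least $1-\beta$,
\[
\tau_t(1/t)\le\max\{1,\lceil\Lg(\Rm H^2/\beta)\rceil\}.
\]
\item \emph{Doubly logarithmic regret.} If $m_t\ge m\ge1$ for all $t$, then with probability at least $1-\beta$,
\[
\Reg_T\le\Rm H\left(\frac{\Lg\log_2(2T/\beta)}{m}+\frac1{1-\gamma^m}\right).
\]
The same expression with $\beta=1$ bounds $\E\Reg_T$.
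\item \emph{Constant regret.}
\begin{enumerate}[label=(\alph*)]
\item If $m_t=\lceil\Lg(H^2T/t)\rceil$, then $\E\Reg_T\le\Rm$ and $\frac1T\sum_{t\le T}m_t\le1+\Lg(eH^2)$.
\item If $m_t=\lceil\Lg(H^2\ln^2(et))\rceil$, then $\E\Reg_T\le2\Rm$ for all $T$.
\item If $m_t=\max\{1,\lceil\Lg(\Rm Ht)\rceil\}$, then $\E\Reg_T\le2H$ for all $T$, and $\lambda_t\|W_t-V^*_{u_t}\|_\infty\le1/t$ for all $t$.
\end{enumerate}
\item \emph{Arbitrary order.} If $m_t\ge m\ge1$ for all $t$, then for every sequence of samples,
\[
\Reg_T\le\Rm H\left(\frac{\Lg T}{m}+\frac1{1-\gamma^m}\right).
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:upper}.
Appendix~\ref{app:certificate} also extends the regret bounds to inexact backward steps.

\subsection{Optimality}
A \emph{$(q,m)$-learner} knows $S$, $A$, $s_0$, $\gamma$, $T$, the prior and the base reward.
It accesses $P$ only through backward steps, applied to functions of its choice and answered exactly.
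It may take $q$ steps before the first round, and $m$ steps in each round after seeing the sample.
Its memory, randomness and other computation are unrestricted, and its policies may be randomized and history dependent.

\begin{theorem}\label{thm:lower}
For all $\gamma,\theta\in(0,1)$ there is $T_0$ such that the following holds for all $T\ge T_0$, $m\ge1$ and $q\ge0$.
There are finite sets $S,A$, a prior, point rewards with $\lambda_t\equiv\Rm$, and a distribution over kernels $P$, such that under independent samples from the prior every $(q,m)$-learner has
\[
\E\Reg_T\ge(1-\theta)\,\Rm H\left\lfloor\frac{(1-\theta)\Lg\ln T}{m}\right\rfloor .
\]
If an oblivious adversary chooses the samples, the bound holds with $\Lg T$ in place of $\Lg\ln T$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:lower}.
Together, the two theorems determine the minimax expected regret for fixed $\gamma$ and $m$ as $T\to\infty$:
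\[
\frac{(1+o(1))\,\Rm}{m(1-\gamma)\ln(1/\gamma)}\times
\begin{cases}\ln\ln T&\text{for samples from a prior,}\\ \ln T&\text{for samples in arbitrary order.}\end{cases}
\]
Warm-started BARS attains both rates, without preprocessing and without knowing the prior or $T$.

\section{Conclusion and Future Work}
One backward step per round is enough to improve the regret of BARS from $\log T$ to $\log\log T$, and no learner with the same budget has a better leading constant.
Sampling from a prior is what makes this possible, since $\log T$ is optimal in adversarial order.

Our hard instances have very large state and action spaces and are not required to have a reward gap.
It remains to determine the minimax regret for state spaces of size polynomial in $T$, and for learners that can also simulate the MDP forwards.

\appendix
\section{Proof of Claim~\ref{claim:certificate}}\label{app:certificate}
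Number the steps consecutively across rounds.
Let $u^{(n)}$, $W^{(n)}$ and $\pi^{(n)}$ be the reward, output and maximizing policy of step $n$, with $W^{(0)}=0$.

(i) We have $W^{(1)}\ge W^{(0)}$.
The rewards $u^{(n)}$ are nondecreasing and $\T_u[V]$ is monotone in both $u$ and $V$, so $W^{(n)}\ge W^{(n-1)}$ for all $n$ by induction.
With $u=u^{(n)}$ and $\pi=\pi^{(n)}$, this gives
\[
W^{(n)}=\T_u^\pi[W^{(n-1)}]\le\T^\pi_u[W^{(n)}].
\]
Applying $\T_u^\pi$ repeatedly yields $W^{(n)}\le V_u^\pi$.

(ii) Consider the run in which round $t$ has $l$ steps, and let $n$ be its last step.
Unrolling $W^{(i)}\ge\T^\pi_{u^{(i)}}[W^{(i-1)}]$ gives
\[
W^{(n)}(s_0)\ge\sum_{k<n}\gamma^k\E^\pi\bigl[u^{(n-k)}(s_k,a_k)\bigr].
\]
If $t-d(k)\ge1$, then rounds $t-d(k),\dots,t$ contain at least $m\,d(k)+l\ge k+1$ steps.
Hence $k<n$ and $u^{(n-k)}\ge u_{t-d(k)}$.
If $t-d(k)\le0$, then $u_{t-d(k)}=0$. \qed

\paragraph{Inexact Steps.}
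Suppose each step returns a table $\hat Q$ with $Q-\zeta\le\hat Q\le Q$.
A two-sided error of $\zeta/2$ can be shifted into this form.
As in~\cite{sidford}, update $W(s)$ and $\pi(s)$ only where $\max_a\hat Q(s,a)>W(s)$.
This preserves $W\le\T_u^\pi[W]$, so (i) holds.
The new iterate is at least $\T_u[W]-\zeta$, so (ii) holds up to an additive $H\zeta$.
Each regret bound therefore increases by at most $\Rm H\zeta T$.

\section{Proof of Claim~\ref{claim:recent}}\label{app:recent}
Let $\mathcal G_n$ be the $\sigma$-algebra of events determined by the samples and invariant under permutations of $x_1,\dots,x_n$.
These $\sigma$-algebras decrease with $n$.
By exchangeability, conditioning on $\mathcal G_n$ amounts to averaging over those permutations.
Both $u_n$ and $\rho_{n,k}$ are invariant under them.

Let $j<n$, fix $(s,a)$, and pick a sample that attains the maximum defining $u_n(s,a)$.
A uniform permutation puts it among the first $n-j$ positions with probability $1-j/n$.
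In that case $u_{n-j}(s,a)=u_n(s,a)$.
Integrating against $\rho_{n,k}$ gives
\begin{equation}\label{eq:cond}
\E[D_{n,k,j}\mid\mathcal G_n]\le j/n .
\end{equation}
This also holds trivially for $j\ge n$, and it proves the first assertion.

For the second, assume $b\le T$, since otherwise the sum is empty.
List its indices as $n_i=b+ij$ for $0\le i\le I$, where $I+1\le T$, and write $D_i=D_{n_i,k,j}$.
The variable $D_{i+1}$ is symmetric in the first $n_i$ samples.
Hence $D_{i+1},\dots,D_I$ are all $\mathcal G_{n_i}$-measurable.

We have $2^{D_0}\le2$.
Since $2^y\le1+y$ on $[0,1]$, inequality~\eqref{eq:cond} gives $\E[2^{D_i}\mid\mathcal G_{n_i}]\le1+1/i$ for $i\ge1$.
Conditioning on $\mathcal G_{n_1},\mathcal G_{n_2},\dots$ in turn,
\[
\E2^{Z_{k,j,b}}\le2\prod_{i=1}^I\Bigl(1+\frac1i\Bigr)=2(I+1)\le2T .
\]
This completes the proof. \qed

\section{Proof of Claim~\ref{claim:mask}}\label{app:mask}
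\paragraph{Densities of Adaptive Answers.}
For an answer sequence $\alpha\in\reals^q$, let $F(\alpha)$ be the corresponding affine subspace.
There is a $\sigma$-finite measure $\kappa$, depending only on the strategy, such that
\[
\int_{\reals^N}g=\int\Bigl(\int_{F(\alpha)}g\Bigr)\kappa(d\alpha)\qquad\text{for all Borel }g\ge0 .
\]
To construct it, apply Fubini's theorem one query at a time.
If the next query is constant on the current subspace, its answer is determined and we use a point mass.
Otherwise we slice the subspace along the level sets of the query.
The measure for that answer is then $d\alpha_i$, divided by the length of the component of $V_i$ orthogonal to the earlier queries.

Every vector in $F(\alpha)$ produces the answers $\alpha$.
So if the measured vector has density $g$, the answers have $\kappa$-density $\int_{F(\alpha)}g$.
Applying this to $h(\cdot-e_{z_0})$ and to its average over $z_0$ proves (i).

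If the queries are always linearly independent, the answers have Lebesgue density
\begin{equation}\label{eq:slice}
\frac1{G(\alpha)}\int_{F(\alpha)}g ,
\end{equation}
where $G(\alpha)$ is the product of the lengths above.
At a given $\alpha$, this expression is the same as for the nonadaptive strategy that asks the queries chosen along $\alpha$.
For fixed queries and continuous $g$, it is lower semicontinuous in $\alpha$ by Fatou's lemma.
An almost-everywhere upper bound for fixed queries therefore holds everywhere.
Consequently, a density bound that is uniform over the possible query sequences also holds for the adaptive strategy.

\paragraph{Normalizing the Queries.}
We turn to (ii).
Since $\Lambda\le N$, we may assume $N>q$.
The set $B=\{z':\Lambda(z',F)>C\}$ is determined by the answers.
It has at most $N/C$ elements, because $\sum_{z'}\Lambda(z',F)\le N$.
We must bound $\Prob(z\in B)$.

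Write $\psi(V)=\frac1N\sum_{z'}|V(z')|^{1/2}$.
This functional is subadditive and satisfies $\psi(\theta V)=|\theta|^{1/2}\psi(V)$.
We modify the strategy so that
\begin{equation}\label{eq:normal}
\psi(V_i)=1,\qquad \psi(V_i-U)\ge\tfrac12\quad\text{for all }U\in\mathrm{span}(V_1,\dots,V_{i-1}).
\end{equation}
If a query lies in the span of the earlier ones, first replace it by the first coordinate vector outside that span.
Then subtract the first rational combination of the earlier queries, in a fixed enumeration, that minimizes $\psi$ to within a factor of two, and rescale.
The new answers $\alpha$ determine the old ones, so $B=B(\alpha)$.

For $\theta\in\reals^q$, let $U_i=\sum_{l\le i}\theta_lV_l$.
By~\eqref{eq:normal}, $|\theta_i|^{1/2}\le2\psi(U_i)$.
Hence $\psi(U_{i-1})\le\psi(U_i)+|\theta_i|^{1/2}\le3\psi(U_i)$.
Combining the two inequalities,
\begin{equation}\label{eq:coercive}
\psi\Bigl(\sum_l\theta_lV_l\Bigr)\ge3^{-q}\|\theta\|_\infty^{1/2}.
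\end{equation}

\paragraph{A Density Bound Independent of $N$.}
By stability, we may write $\nu=\nu'+\nu''$, where $\nu'$ and $\nu''$ are independent L\'evy noises of scale $c/2$.
For any $U$, we have $|\E e^{\mathrm i\langle U,\nu''\rangle}|=e^{-c\psi(U)/2}$.
Fix normalized queries and $i\le q$.
By~\eqref{eq:coercive}, the characteristic function of $(\langle V_l,\nu''\rangle)_{l\le i}$ has modulus at most $\exp(-\frac c2\,3^{-q}\|\theta\|_\infty^{1/2})$.
Fourier inversion bounds its density by a constant $C_0=C_0(q,c)\ge1$.

By the discussion of~\eqref{eq:slice}, the adaptive answers $\alpha_{\le i}$ have density at most $C_0$ given $(z,\nu')$.
Thus, for every $\Phi\ge0$,
\begin{equation}\label{eq:dominate}
\E\Phi(z,\nu',\alpha_{\le i})\le C_0\int_{\reals^i}\E\Phi(z,\nu',y)\,dy .
\end{equation}
By symmetry, the same holds with $\nu''$ in place of $\nu'$.

\paragraph{The Answers Stay Bounded.}
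Fix $V$ with $\psi(V)=1$.
Markov's inequality gives $\Prob(|V(z)|>R')\le(R')^{-1/2}$.
Also $|\langle V,\nu'\rangle|\le\langle|V|,\nu'\rangle$, and the right side has the law of $c^2Y/4$.
The same holds for $\nu''$.

Now $\alpha_i=V_i(z)+\langle V_i,\nu'\rangle+\langle V_i,\nu''\rangle$, and $V_i$ is a function of $\alpha_{<i}$.
Applying~\eqref{eq:dominate} with $i-1$ answers to each of the three terms,
\[
\Prob\bigl(\|\alpha_{<i}\|_\infty\le R,\ |\alpha_i|>3R'\bigr)\le C_0(2R)^{i-1}\Bigl((R')^{-1/2}+2\Prob(c^2Y/4>R')\Bigr).
\]
The right side tends to zero as $R'\to\infty$.
By induction on $i$, there is $R=R(q,c,\epsilon)$ with $\Prob(\|\alpha\|_\infty>R)\le\epsilon/2$.
One more application of~\eqref{eq:dominate} gives
\[
\Prob(z\in B(\alpha))\le\frac\epsilon2+\frac{C_0(2R)^q}{C}.
\]
This is at most $\epsilon$ for large $C$. \qed

\section{Proof of Claim~\ref{claim:hitting}}\label{app:hitting}
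We have $v_t=\sum_k\gamma^k\int u_t\,d\rho_{t,k}$.
Claim~\ref{claim:certificate}, with $m=1$ and $\pi=\pi_t^*$, gives
\[
0\le v_t-W_{t,l}(s_0)\le\sum_{k\ge l}\gamma^kD_{t,k,k-l+1}.
\]
By Claim~\ref{claim:recent}, the expectation is at most $t^{-1}\gamma^l\sum_{i\ge0}(i+1)\gamma^i=H^2\gamma^l/t$.
Markov's inequality then gives $\Prob(\tau_t(\epsilon)>l)\le\Rm H^2\gamma^l/(\epsilon t)$. \qed

\section{Proof of Claim~\ref{claim:delay}}\label{app:delay}
Write
\[
v_t-W_t(s_0)=(v_t-v_{t-K})+(v_{t-K}-W_t(s_0)).
\]
Since $v_t=0$ for $t\le0$, the first terms telescope to $\sum_{t=T-K+1}^Tv_t\le KH$.

The second term is nonpositive for $t\le K$.
For $t>K$, put $n=t-K$ and $j(k)=\lfloor k/m\rfloor-K$.
Apply Claim~\ref{claim:certificate}(ii) with $\pi=\pi_n^*$ and $l=m_t\ge m$, so that $d(k)\le\lfloor k/m\rfloor$.
This gives
\[
v_n-W_t(s_0)\le\sum_{k\ge0}\gamma^k\int(u_n-u_{n-j(k)})\,d\rho_{n,k}\le\sum_{k\ge(K+1)m}\gamma^kD_{n,k,j(k)},
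\]
because the terms with $j(k)\le0$ are nonpositive.
Summing over $n$ and splitting into residue classes modulo $j(k)$,
\[
\sum_{t=1}^T\bigl(v_t-W_t(s_0)\bigr)\le KH+\sum_{k\ge(K+1)m}\ \sum_{b=1}^{j(k)}\gamma^kZ_{k,j(k),b}.
\]
The coefficients in the double sum add up to
\[
\sum_{b\ge1}\ \sum_{k\ge(K+b)m}\gamma^k=\frac{H\gamma^{(K+1)m}}{1-\gamma^m}.
\]
Normalizing them defines $\overline Z$, and Claim~\ref{claim:certificate}(i) completes the proof. \qed

\section{Proof of Claim~\ref{claim:maze}}\label{app:maze}
A live state follows its pointer with probability at least $1/(1+k^{-2})\ge1-k^{-2}$.
If $f^k(y)\ne x$, the chain can reach $x$ from $y$ only by leaving the pointer path at a live state.
A union bound over the $k$ moves proves (ii).

A given state of $L_i$ has no live preimage with probability at most $(1-1/(2|L_i|))^{k|L_i|}\le e^{-k/2}$.
Starting at $x$, choose a live preimage in each layer in turn.
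The layers are independent, so this succeeds with probability at least $1-ke^{-k/2}$.
The chain follows the resulting path with probability at least $1-1/k$, which proves (i).

\paragraph{Reduction to Linear Measurements.}
For (iii), condition on the random seed, so that the strategy is deterministic.
We answer a query $V$ with all the numbers $\langle V,\mu_s\rangle$, where $V$ is restricted to the appropriate layer.
After one extra initial query $V\equiv1$, these answers determine the results of backward steps.
Increasing $q$ by one and padding with zero queries, we may assume that there are exactly $q$ queries before $x$ is revealed and $k-1$ afterwards.

Below, $k,c,q$ are fixed.
We call a random variable $X$ \emph{tight} if $\Prob(X>C)\to0$ as $C\to\infty$, uniformly in $N$ and the strategy.

\paragraph{Planting and Cutting a Path.}
Under the law $\PP$, draw independent uniform states $y_i\in L_i$ for $0\le i\le k$.
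Set $f(y_{i-1})=y_i$ for all $i$, draw the rest of the maze as usual, and run the strategy with $x=y_k$.
Equivalently, draw an ordinary maze and an independent uniform entrance $y_0$, and put $y_i=f^i(y_0)$.

For $1\le i\le k$, define $\PP_i$ by the first description, except that the single pointer $f(y_{i-1})$ is drawn uniformly and independently.
Let $\omega_i$ consist of $y_0,\dots,y_k$ and all rows other than that of $y_{i-1}$.
It has the same law under $\PP$ and $\PP_i$.

Put $n_i=q+k-i$.
Let $\mathcal F_i$ be generated by $\omega_i$ and the answers to the first $n_i$ queries.
Let $F_i$ be the affine subspace to which these queries confine $\mu_{y_{i-1}}$, and put $\Lambda_i=\Lambda(y_i,F_i)$.

Given $\omega_i$, the interaction is a deterministic adaptive strategy that measures only the row $\mu_{y_{i-1}}$.
The pointer of this row equals $y_i$ under $\PP$ and is uniform under $\PP_i$.
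By Claim~\ref{claim:mask}(i), $\Lambda_i$ is the density of $\PP$ with respect to $\PP_i$ on $\mathcal F_i$.
Hence
\begin{equation}\label{eq:transfer}
\PP(E)\le C\,\PP_i(E)+\PP(\Lambda_i>C)\qquad\text{for all }E\in\mathcal F_i\text{ and }C>0 .
\end{equation}

\paragraph{One Layer per Query.}
We show by downward induction that each $\Lambda_i$ is tight under $\PP$.

For $i=k$, the first $n_k=q$ queries are made without knowing $x$.
Condition on $y_0,\dots,y_{k-1}$ and on all rows other than that of $y_{k-1}$.
Then $y_k$ is still uniform, and Claim~\ref{claim:mask}(ii) shows that $\Lambda_k$ is tight.

Now let $i<k$, and suppose that $\Lambda_{i+1}$ is tight under $\PP$.
Under $\PP_{i+1}$, the row of $y_i$ is an ordinary row.
So $y_i$ affects the maze and the target only through the pointer $f(y_{i-1})=y_i$.
Condition on $(y_l)_{l\ne i}$ and on all rows other than that of $y_{i-1}$.
This fixes $x=y_k$ and leaves $y_i$ uniform.
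By Claim~\ref{claim:mask}(ii), $\Lambda_i$ is tight under $\PP_{i+1}$.

Moreover, $\Lambda_i$ is $\mathcal F_{i+1}$-measurable.
Indeed, $x$ and the first $n_{i+1}$ answers determine the first $n_{i+1}+1=n_i$ queries, while $\omega_{i+1}$ contains $x$, $y_i$ and the row of $y_{i-1}$.
We may therefore apply~\eqref{eq:transfer} with index $i+1$ to $E=\{\Lambda_i>C'\}$.
Taking $C$ large and then $C'$ large shows that $\Lambda_i$ is tight under $\PP$.

\paragraph{Conclusion.}
The output $\hat y$ is $\mathcal F_1$-measurable, since $n_1=q+k-1$.
Under $\PP_1$, the entrance $y_0$ is independent of the maze and of $x$.
Thus $\PP_1(\hat y=y_0)=1/|L_0|$.
By~\eqref{eq:transfer}, $\PP(\hat y=y_0)\to0$ as $N\to\infty$, uniformly over strategies.

Finally, return to an independent uniform exit, and write $\hat y(x)$ for the output on target $x$.
In each maze, the exits $x$ with $f^k(\hat y(x))=x$ correspond bijectively to the entrances $y$ with $\hat y(f^k(y))=y$.
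Therefore
\[
\Prob\bigl(f^k(\hat y)=x\bigr)=\frac{|L_0|}{|L_k|}\,\PP(\hat y=y_0)=k^k\,\PP(\hat y=y_0)\longrightarrow0 .
\]
This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Part (i) is Claim~\ref{claim:hitting} with $\epsilon=1/t$.

For (ii) and (iv), fix a number $B\ge1$ and take $K=\lfloor(\Lg B)/m\rfloor$ in Claim~\ref{claim:delay}.
Then $\gamma^{(K+1)m}\le1/B$, so
\[
\Reg_T\le\Rm H\left(\frac{\Lg B}{m}+\frac{\overline Z/B}{1-\gamma^m}\right).
\]
We always have $\overline Z\le T$, so $B=T$ gives (iv).
For exchangeable samples, Claim~\ref{claim:recent} and convexity give $\E2^{\overline Z}\le2T$.
Hence $\E\overline Z\le\log_2(2T)$, and $\overline Z\le\log_2(2T/\beta)$ with probability at least $1-\beta$.
Taking $B$ equal to these two bounds gives (ii).

For (iii), Claims~\ref{claim:certificate}(i) and~\ref{claim:hitting} give
\[
\E\Reg_T\le\Rm H^2\sum_{t=1}^T\frac{\gamma^{m_t}}t .
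\]
In (a), each round contributes at most $\Rm/T$, and the step count follows from $\sum_{t\le T}\ln(T/t)\le T$.
In (b), use $\sum_{t\ge1}1/(t\ln^2(et))\le2$.
In (c), round $t$ contributes at most $H/t^2$, and contraction gives $\lambda_t\|W_t-V^*_{u_t}\|_\infty\le\Rm H\gamma^{m_t}\le1/t$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
By scaling, take $\Rm=1$.
We make the optimal value climb to almost $H$ in small increments, each hidden at the end of its own maze.
Fix $\ell$ with $\gamma^\ell\le\theta/2$, and set
\[
k=\lceil(1-\theta)\Lg\ln T\rceil+1,\quad
M=\Bigl\lfloor\frac{k-1}m\Bigr\rfloor,\quad
\eta=\gamma^{\ell+k+1},\quad
H_\ell=(1-\gamma^\ell)H,\quad
n=\Bigl\lfloor\frac{H_\ell}\eta\Bigr\rfloor .
\]
It suffices to prove $\E\Reg_T\ge(1-\theta)HM$, and we may assume $M\ge1$.
Since $n=O((\ln T)^{1-\theta})$, we have $2k^{4n+1}\le T$ for large $T$.
All $o(1)$ terms below tend to zero as $T\to\infty$, uniformly in $m$, $q$ and the branch index.

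\paragraph{The MDP.}
At $s_0$, the policy selects a branch $j\in[n]$.
The branch starts with a deterministic \emph{corridor} of $\ell$ state--action pairs, the first being $(s_0,j)$.
Each has base reward $j\eta/H_\ell\le1$, so the whole corridor is worth $j\eta$.

At time $\ell$, the corridor reaches a gate, where the policy selects an entrance to a maze of depth $k$.
The mazes of different branches are independent.
Each maze state has one action that follows the maze dynamics.
Exits are reached at time $\ell+k+1$.
Each exit has one action with base reward $1$, which leads to the sink and is therefore worth $\eta$.
We identify an exit with this pair.
All remaining actions lead to the sink, and all remaining base rewards are zero.

Choose $N$ so that Claim~\ref{claim:maze}(iii) holds with $q+mT$ preliminary steps and $\epsilon=1/k$.

\paragraph{The Prior.}
The corridor pairs of branch $j$ share mass $k^{-(4j-2)}$ equally, and its exits share mass $k^{-4j}$ equally.
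The remaining mass is on a pair at the sink.
Neither the prior nor the base reward depends on the random kernel.

Let $\sigma_j$ be the first round in which an exit of branch $j$ is drawn.
Define the window $I_j=\{\sigma_j,\dots,\sigma_j+M-1\}$.
Let $\mathcal E_j$ be the event that:
\begin{enumerate}[label=(\alph*),nosep]
\item every corridor pair of branch $j$ is drawn by round $k^{4j-1}$;
\item $k^{4j-1}<\sigma_j\le k^{4j+1}$;
\item no pair from a branch $i>j$ is drawn by round $2k^{4j+1}$;
\item $\sigma_j$ is the only round of $I_j$ in which an exit of branch $j$ is drawn.
\end{enumerate}
These conditions fail with probability at most $\ell e^{-k/\ell}$, $1/k+e^{-k}$, $4/k$ and $k^{-3}$, respectively.
Hence $\Prob(\mathcal E_j)=1-o(1)$.

On $\mathcal E_j$, the window ends by round $2k^{4j+1}\le T$.
Throughout it, $j$ is the highest branch sampled so far.
So the windows $I_j$ for which $\mathcal E_j$ occurs are disjoint.

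\paragraph{Regret in One Window.}
Condition on the other mazes and on the sample sequence, except for which exit of branch $j$ is drawn in round $\sigma_j$.
This information determines whether $\mathcal E_j$ occurs, and we assume that it does.
The exit $x=x_{\sigma_j}$ remains uniform and independent of maze $j$.

Fix $t\in I_j$.
The corridor of branch $j$ is fully rewarded, and $x$ is the only rewarded exit of that branch.
By Claim~\ref{claim:maze}(i), the conditional expectation of the optimal return satisfies
\[
\E J_t^*\ge j\eta+\eta\,(1-1/k)(1-ke^{-k/2}).
\]
A branch $i<j$ pays at most $(i+1)\eta\le j\eta$, and a branch $i>j$ pays nothing.
Let $\xi_t$ be the probability that $\pi_t$ enters maze $j$ at some $y$ with $f^k(y)=x$.
By Claim~\ref{claim:maze}(ii),
\[
J_t(\pi_t)\le j\eta+\eta\,(\xi_t+1/k).
\]
The learner takes at most $q+mT$ steps before it sees $x$, and at most $mM\le k-1$ more before it outputs $\pi_t$.
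The transitions up to the entrances are known, so an entrance can be drawn according to $\pi_t$ without further queries.
Claim~\ref{claim:maze}(iii) therefore gives $\E\xi_t\le1/k$.
The conditional expected regret in round $t$ is thus at least $(1-o(1))\eta$.

\paragraph{Summing over Windows.}
Regret is nonnegative in every round, so for large $T$,
\[
\E\Reg_T\ge(1-o(1))\,n\eta M\ge(1-o(1))(H_\ell-\eta)M\ge(1-\theta)HM .
\]

\paragraph{Adversarial Order.}
Use the same MDP with $k=\lceil(1-\theta)\Lg T\rceil+1$.
For $j=1,\dots,n$ in turn, the adversary presents the $\ell$ corridor pairs of branch $j$, then a uniform exit of that branch, then the sink pair $M-1$ times.
This takes at most $n(\ell+k)=O(T^{1-\theta}\log T)$ rounds, which is at most $T$ for large $T$.
The remaining samples are the sink pair.
The windows are disjoint and have the same reward configuration as above, so the same calculation applies. \qed

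\end{document}
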